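# Optimal Algorithms for Distributed Optimization over Drifting Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study consensus and distributed convex optimization when the symmetric interaction matrix changes in every round, keeps its nonzero spectrum in $[1/\chi,1]$, and moves by at most $\delta$ in operator norm per round. For known $\chi\ge216$ and $\delta$, and $\varepsilon\le1/8$, the worst-case number of rounds for $\varepsilon$-consensus, over networks of any size, is $\Theta(T\log(1/\varepsilon))$, where

$$T=\min\Big\{\chi,\ \max\big\{\sqrt\chi,\ \chi\delta^{1/3},\ \chi^{4/3}\delta^{2/3}\big\}\Big\}.$$

The upper bound is attained by a linear method that adds to a Chebyshev step a correction based on the discrete Itô formula. The lower bound holds for all algorithms, including randomized ones that know the future of the network. For black-box methods, $T$ is also the optimal network factor in distributed convex optimization. This holds up to constants for smooth and strongly convex problems with large condition number and small $\varepsilon$, and up to logarithms for the three other standard classes, with a proximal oracle in the nonsmooth ones.

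## 1. Introduction

On a fixed network with condition number $\chi$, acceleration reduces the cost of consensus from $\chi$ to $\sqrt\chi$ rounds. Scaman et al. [2] proved that $\sqrt\chi$ is the optimal network factor for smooth and strongly convex optimization. Uribe, Lee, Gasnikov and Nedić [1] obtained the same factor for four classes of convex problems. They also asked whether acceleration survives when the interaction matrix changes over time, and suggested restarts for changes that are rare and detectable.

Later work answers this question in three settings.

- **Arbitrary changes.** Kovalev et al. [3] showed that the optimal factor is $\chi$. Yarmoshik and Klimenko [8] refined the lower bound for global condition numbers.
- **Few edges changed per round.** Metelev et al. [5, 6] showed that this can still rule out acceleration. They recovered acceleration under further assumptions, such as a persistent connected subgraph.
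- **Rare changes.** Rogozin et al. [4] gave bounds that grow with the number of changes. Dvinskikh et al. [7], the closest work to ours, run the Chebyshev recurrence in windows over slowly varying networks. If changes are at least $H$ rounds apart, they obtain the factor $\sqrt\chi+\chi/H$, whatever the size of the changes.

We consider networks that never stop changing but change little, as when link weights follow moving agents:

$$\|W_{t+1}-W_t\|\le\delta\qquad\text{for all }t.$$

A Chebyshev window of length $\tau$ gains about $\tau^2/\chi$, and the drift perturbs it by $O(\tau^3\delta)$. This direct analysis gives the factor $\min\{\chi,\sqrt\chi+\delta\chi^2\}$, which offers no acceleration once $\delta\ge1/\chi$. Only the part of [7] on rare changes was available to us, so Table 1 compares with this direct analysis and not with a statement from [7].

We determine the optimal factor for every $\delta$. For example, it equals $\chi^{2/3}$ at $\delta=1/\chi$, and acceleration disappears at $\delta\asymp\chi^{-1/2}$.

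| Approach | $\delta\le\chi^{-3/2}$ | $\chi^{-3/2}\le\delta\le\chi^{-1}$ | $\chi^{-1}\le\delta\le\chi^{-1/2}$ | $\delta\ge\chi^{-1/2}$ |
|---|---|---|---|---|
| Methods for arbitrary changes [3] | $\chi$ | $\chi$ | $\chi$ | $\chi$ |
| Direct perturbation of windows | $\sqrt\chi$ | $\delta\chi^2$ | $\chi$ | $\chi$ |
| **This paper, upper and lower bound** | $\sqrt\chi$ | $\chi\delta^{1/3}$ | $\chi^{4/3}\delta^{2/3}$ | $\chi$ |

*Table 1. Rounds per constant-factor reduction of the consensus error, up to universal constants.*

Several ingredients are borrowed. Restarted windows appear in [1, 7], and inexact Chebyshev iteration was studied in [9]. Our reuse of the first product in each window resembles the control variate of [10]. Moving bottlenecks are used for lower bounds in [3, 5, 6], and chain functions in [2, 11, 12]. The new ingredients are the drift correction of Section 4 and the two slowly moving bottlenecks of Section 5.

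Section 2 states the problem and Section 3 collects auxiliary facts. Section 4 proves the upper bounds and Section 5 the lower bounds. Section 6 discusses consequences and limitations.

**Notation.** Norms are Euclidean for vectors and spectral for matrices. We write $\mathbf 1$ for the all-ones vector, $\bar x$ for the mean of $x$, and $(a)_+=\max\{a,0\}$. Constants in $O$, $\Omega$ and $\asymp$ are universal, and $\tilde O$ hides logarithmic factors.

## 2. Problem Statement

**Definition 2.1.** A *$(\chi,\delta)$-network* on $m$ nodes is a sequence of symmetric $m\times m$ matrices $W_0,W_1,\dots$ such that, for every $t$:

1. $W_t\mathbf 1=0$, and the spectrum of $W_t$ on $\mathbf 1^\perp$ lies in $[1/\chi,1]$;
2. $\|W_{t+1}-W_t\|\le\delta$.

In round $t$, node $i$ knows row $i$ of $W_t$ and can exchange messages with the nodes $j$ for which $[W_t]_{ij}\neq0$. Our algorithms know $\chi$ and $\delta$, and use a round only to multiply a bounded number of vectors by $W_t$. Put

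$$\tau_*=\max\Big\{1,\ \min\big\{\sqrt\chi,\ \delta^{-1/3},\ (\chi\delta^2)^{-1/3}\big\}\Big\},\qquad T=\chi/\tau_*. \tag{2.1}$$

This is the quantity $T$ of the abstract.

In the *consensus problem*, node $i$ holds $x_i$ and must output $\hat x_i$ so that

$$\|\hat x-\bar x\mathbf 1\|\le\varepsilon\|x-\bar x\mathbf 1\|.$$

Vector-valued data are treated coordinatewise.

In the *optimization problem*, node $i$ holds a convex function $f_i$ on $\mathbb R^n$. The nodes start at $0$ and minimize $F=\frac1m\sum_if_i$, which has a minimizer $x^*$ and minimum $F^*$. We consider the four cases of [1]:

1. Each $f_i$ is $\mu$-strongly convex and $L$-smooth. Put $\kappa=L/\mu$.
2. Each $f_i$ equals $g_i+\frac\mu2\|\cdot\|^2$, with $g_i$ convex and $M$-Lipschitz. Put $Q=M/\sqrt{\mu\varepsilon}$.
3. Each $f_i$ is $L$-smooth, and $\|x^*\|\le R$. Put $Q=\sqrt{LR^2/\varepsilon}$.
4. Each $f_i$ is $M$-Lipschitz, and $\|x^*\|\le R$. Put $Q=MR/\varepsilon$.

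In Cases 2–4, outputs $x_1,\dots,x_m$ form an *$\varepsilon$-solution* if $\frac1m\sum_iF(x_i)-F^*\le\varepsilon$.

**Definition 2.2.** In a *black-box method*, each node keeps a linear subspace, initially $\{0\}$, that contains its output. Between rounds it may, any number of times, add the value of a local oracle at a point of its subspace. The oracles are the least-norm subgradient of $f_i$, the proximal maps of $f_i$ and, if $f_i$ is strongly convex, $\nabla f_i^*$. In a round it may add the subspaces of its neighbors.

## 3. Preliminaries

**Lemma 3.1.** Let $\tau\ge1$ be an integer and let $\lambda=2-2\cos\vartheta\in[0,1]$, with $\vartheta\in[0,\pi/3]$. Put $\psi(\lambda)=\min\{1,\tau^2\lambda\}$ and $G_k(\lambda)=\sin(k\vartheta)/\sin\vartheta$. For $1\le k\le\tau$,

$$0\le1-\cos k\vartheta\le2\psi(\lambda),\qquad |G_k(\lambda)|\le k,\qquad |G_k(\lambda)-k|\le2k\psi(\lambda).$$

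Moreover,

$$\frac1\tau\sum_{k=1}^\tau(1-\cos k\vartheta)\ge\frac{\psi(\lambda)}{15}.$$

*Proof.* We have $1-\cos k\vartheta=2\sin^2(k\vartheta/2)\le\min\{2,k^2\lambda/2\}$. The bounds on $G_k$ follow from $G_k=\sum_{l=0}^{k-1}\cos((k-1-2l)\vartheta)$.

If $\tau\vartheta\le\pi$, then $1-\cos k\vartheta\ge2k^2\vartheta^2/\pi^2\ge2k^2\lambda/\pi^2$. The average over $k$ is therefore at least $2\tau^2\lambda/(3\pi^2)\ge\psi(\lambda)/15$. If $\tau\vartheta>\pi$, then

$$\sum_{k=1}^\tau\cos k\vartheta\le\frac1{2\sin(\vartheta/2)}\le\frac{\pi}{2\vartheta}<\frac\tau2,$$

so the average is at least $1/2$. ∎

For Case 1 we use the following published result.

**Theorem 3.2** (Kovalev et al. [3]). Consider Case 1. Suppose that iteration $k$ can multiply by a matrix $\widehat W_k$, not necessarily symmetric, with $\widehat W_k\mathbf 1=0$, $\mathbf 1^{\top}\widehat W_k=0$, and

$$\|\widehat W_kx-x\|^2\le(1-1/\hat\chi)\|x\|^2\qquad\text{for all }x\perp\mathbf 1.$$

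Then the method ADOM+ reaches $\sum_i\|x_i-x^*\|^2\le\varepsilon$ in $O(\hat\chi\sqrt\kappa\log(C/\varepsilon))$ iterations. Each iteration uses one gradient per node and two simultaneous multiplications by $\widehat W_k$. The constant $C$ depends only on the functions, the starting point and $\hat\chi$.

For the other cases we need a standard stability property of the fast gradient method.

**Lemma 3.3.** Let $F$ be $\mu$-strongly convex and $L$-smooth, and put $q=\sqrt{\mu/L}$. Let $x_0=y_0=0$ and

$$x_{k+1}=y_k-\tfrac1L\nabla F(y_k)+e_k,\qquad y_{k+1}=x_{k+1}+\tfrac{1-q}{1+q}(x_{k+1}-x_k).$$

If $\|e_j\|\le e$ for all $j<k$, then $x_k$ and $y_k$ lie within distance

$$\frac{\sqrt2}{q}\Big[(1-q/2)^k\|x^*\|+\frac{2e}{q}\Big]$$

of $x^*$.

*Proof.* Put $z_0=0$, $z_k=x_{k-1}+(x_k-x_{k-1})/q$, and $\mathcal L_k=F(x_k)-F^*+\frac\mu2\|z_k-x^*\|^2$. An exact step from any state multiplies $\mathcal L$ by at most $1-q$ [11, 14].

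The function $\sqrt{F-F^*}$ is $\sqrt{L/2}$-Lipschitz, and an error $e_k$ moves $z_{k+1}$ by $e_k/q$. Hence

$$\sqrt{\mathcal L_{k+1}}\le(1-q/2)\sqrt{\mathcal L_k}+\sqrt L\,\|e_k\|.$$

Finally, $\mathcal L_0\le L\|x^*\|^2$, both $x_k$ and $z_k$ are within $\sqrt{2\mathcal L_k/\mu}$ of $x^*$, and $y_k=(x_k+qz_k)/(1+q)$. ∎

## 4. Main results

### 4.1. Consensus

We divide time into windows of $\tau$ rounds. Within a window, we number the matrices $W_0,\dots,W_{\tau-1}$ and write

$$A=W_0,\qquad E_k=W_k-A,\qquad\Delta_k=W_k-W_{k-1}.$$

> **Algorithm 1. One window of drift-corrected Chebyshev gossip**
>
> *Input:* $x\in\mathbb R^m$.
>
> 1. In round $0$, compute $g=W_0x$. Set $d_0=0$, $d_1=g/2$ and $v_{-1}=v_0=0$.
> 2. In round $k=1,\dots,\tau-1$, multiply $x$, $d_k$, $v_{k-1}$ and $v_{k-2}$ by $W_k$. Set
> $$d_{k+1}=2d_k-d_{k-1}+g-W_kd_k,\qquad v_k=W_kx-g.$$
> 3. Form
> $$d=\frac1\tau\sum_{k=1}^\tau d_k,\qquad h=\tau^3\sum_{k=1}^{\tau-1}(\tau-k)\big(W_kv_{k-2}-W_{k-1}v_{k-2}\big).$$
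>
> *Return* $x^+=x-\frac1{540}(d+100h)$.

The sums can be accumulated, so each node stores a bounded number of values. The map $x\mapsto x^+$ is linear, fixes $\mathbf 1$ and preserves the mean.

The vector $d$ is a Chebyshev step in which the later matrices act only on the displacement. Its error is governed by $\sum_k\|E_kx\|^2$. Subtracting a multiple of $\sum_kE_k^2x$ would compensate for this error, but $E_kx$ becomes known only after $W_0$ and $W_k$ are gone. The vector $h$ is a substitute that can be computed in time. Its own error depends on $\sum_k\|\Delta_k\|^2\le\tau\delta^2$, whereas $\|E_k\|^2$ can be of order $\tau^2\delta^2$.

**Theorem 4.1** (One window). Let $W_0,\dots,W_{\tau-1}$ be symmetric matrices that vanish on $\mathbf 1$, and let the spectrum of $W_0$ on $\mathbf 1^\perp$ lie in $[1/\chi,1]$. Assume

$$\sum_{k=1}^{\tau-1}\|\Delta_k\|^2\le\tau\delta^2,\qquad\tau^2\le\chi,\qquad\tau^3\delta\le\frac1{180},\qquad\tau^3\delta^2\chi\le\frac1{18000}.$$

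Then, for every $x\perp\mathbf 1$,

$$\|x^+\|^2\le\Big(1-\frac{\tau^2}{32400\,\chi}\Big)\|x\|^2.$$

*Proof.* Put

$$\eta=\tau^3\delta,\qquad\mathcal D=\langle x,\psi(A)x\rangle,\qquad S^2=\tau^3\sum_{k=1}^{\tau-1}\|v_k\|^2.$$

Here $v_k=E_kx$, and the Cauchy–Schwarz inequality gives $\|E_k\|\le\tau\delta$. Also,

$$\|\psi(A)x\|^2\le\mathcal D,\qquad\mathcal D\ge\frac{\tau^2}\chi\|x\|^2. \tag{4.1}$$

*Step 1: the size of the displacements.* Define $\Theta$ by $A=2I-2\cos\Theta$. The recurrence reads

$$d_{k+1}=(2I-A)d_k-d_{k-1}+Ax-E_kd_k,$$

so

$$d_k=(I-\cos k\Theta)x-\sum_{j=1}^{k-1}G_{k-j}(A)E_jd_j. \tag{4.2}$$

Lemma 3.1 and $\sum_{j=1}^{k-1}(k-j)\le\tau^2/2$ give

$$\max_k\|d_k\|\le2\sqrt{\mathcal D}+\frac\eta2\max_k\|d_k\|.$$

Therefore

$$\|d_k\|\le3\sqrt{\mathcal D}\qquad(1\le k\le\tau). \tag{4.3}$$

*Step 2: the progress made by $d$.* Since the matrices are symmetric,

$$\langle x,G_{k-j}(A)E_jd_j\rangle=(k-j)\langle v_j,d_j\rangle+\big\langle(G_{k-j}(A)-(k-j)I)x,\ E_jd_j\big\rangle.$$

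Sum over $j$. By (4.3), Cauchy–Schwarz and $\sum_j(k-j)^2\le\tau^3/3$, the first terms contribute at most

$$\sqrt3\,S\sqrt{\mathcal D}\le\frac{\mathcal D}{60}+45S^2.$$

By Lemma 3.1, (4.1) and (4.3), the second terms contribute at most

$$\sum_j2(k-j)\sqrt{\mathcal D}\cdot\tau\delta\cdot3\sqrt{\mathcal D}\le3\eta\mathcal D\le\frac{\mathcal D}{60}.$$

Averaging (4.2) over $k$ and using the last bound of Lemma 3.1, we obtain

$$\langle x,d\rangle\ge\frac{\mathcal D}{30}-45S^2. \tag{4.4}$$

*Step 3: the correction.* Put $u_0=0$ and $u_k=\Delta_kx=v_k-v_{k-1}$. By symmetry, $\langle x,\Delta_kv_{k-2}\rangle=\langle u_k,v_{k-2}\rangle$. The discrete Itô formula for the squared norm, with one extra step of delay, is the identity

$$2\langle u_k,v_{k-2}\rangle=\|v_k\|^2-\|v_{k-1}\|^2-\|u_k\|^2-2\langle u_k,u_{k-1}\rangle.$$

Multiply by $\tau^3(\tau-k)$ and sum over $1\le k\le\tau-1$. The differences $\|v_k\|^2-\|v_{k-1}\|^2$ contribute exactly $S^2$. The remaining terms have total absolute value at most

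$$3\tau^4\sum_k\|u_k\|^2\le3\tau^5\delta^2\|x\|^2.$$

Thus

$$2\langle x,h\rangle\ge S^2-3\tau^5\delta^2\|x\|^2. \tag{4.5}$$

Cauchy–Schwarz also gives

$$\|h\|\le\tau^4\sum_k\|\Delta_k\|\,\|v_{k-2}\|\le\tau^4\cdot\sqrt\tau\,\delta\cdot\tau^{-3/2}S=\eta S. \tag{4.6}$$

*Step 4: conclusion.* By (4.3)–(4.6),

$$\langle x,d+100h\rangle\ge\frac{\mathcal D}{30}+5S^2-150\tau^5\delta^2\|x\|^2,$$

$$\|d+100h\|^2\le18\mathcal D+2\cdot10^4\eta^2S^2\le18\mathcal D+S^2.$$

Expand $\|x^+\|^2$. The coefficient of $S^2$ is negative, so

$$\|x^+\|^2\le\|x\|^2-\frac1{540}\Big(\frac{\mathcal D}{30}-300\tau^5\delta^2\|x\|^2\Big).$$

The last hypothesis gives $300\tau^5\delta^2\le\tau^2/(60\chi)$. Now apply (4.1). ∎

**Theorem 4.2** (Consensus). On every $(\chi,\delta)$-network, and for $0<\varepsilon\le1/2$, repeating Algorithm 1 with $\tau=\max\{1,\lfloor\tau_*/27\rfloor\}$ reaches $\varepsilon$-consensus in $O(T\log(1/\varepsilon))$ rounds.

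*Proof.* If $\tau\ge2$, the hypotheses of Theorem 4.1 follow from (2.1) and $27^3>18000$. If $\tau=1$, a window contains a single matrix, so Theorem 4.1 applies with $\delta=0$. In both cases $O(\chi\tau^{-2}\log(1/\varepsilon))$ windows suffice. Each takes $\tau$ rounds, and $\tau\ge\tau_*/54$. ∎

**Remark 4.3.** Without $h$, one must use $S\le\tau^3\delta\|x\|$ in (4.4). The proof then requires $\tau^4\delta^2\chi$ to be small and gives the factor $\min\{\chi,\sqrt\chi+\chi^{5/4}\delta^{1/2}\}$. At $\delta=1/\chi$, the correction improves $\chi^{3/4}$ to $\chi^{2/3}$.

### 4.2. The functions are $L$-smooth and $\mu$-strongly convex

**Theorem 4.4** (Case 1). On every $(\chi,\delta)$-network, a black-box method reaches $\sum_i\|x_i-x^*\|^2\le\varepsilon$ in

$$O\big(T\sqrt\kappa\log(C/\varepsilon)\big)$$

rounds, with $O(\sqrt\kappa\log(C/\varepsilon))$ gradients per node. The constant $C$ depends only on the functions and the starting point.

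*Proof.* Let $\Phi_k$ be the linear map given by the $k$-th consecutive run of Theorem 4.2 with accuracy $1/2$. It takes $O(T)$ rounds and can be applied to two vectors at once. The matrices $\widehat W_k=I-\Phi_k$ satisfy the hypotheses of Theorem 3.2 with $\hat\chi=2$. ∎

### 4.3. The other three cases

**Theorem 4.5** (Cases 2–4). Let $Q\ge2$, and assume that proximal maps are available in Cases 2 and 4. On every $(\chi,\delta)$-network, a black-box method finds an $\varepsilon$-solution in $\tilde O(TQ)$ rounds. The hidden logarithms involve $Q$ and, in Case 3, a known bound on $\max_i\|\nabla f_i(0)\|/(LR)$.

*Proof.* First suppose that the functions are as in Case 1. Following the consensus-subroutine approach of [13], each node runs the iteration of Lemma 3.3 with its own gradient. After every gradient step, the nodes apply Theorem 4.2 with accuracy $\xi/(96\kappa^{3/2})$, where $0<\xi<1$. Put

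$$B=\|x^*\|+\frac1L\max_i\|\nabla f_i(x^*)\|,\qquad\sigma=\frac{\xi B}{24\kappa}.$$

Call the root-mean-square distance of the local iterates from their mean their *spread*. We claim that the spread of the $x$-iterates never exceeds $\sigma$.

Suppose this holds up to step $k$. The $y$-iterates then have spread at most $3\sigma$, so the means follow Lemma 3.3 with $e=3\sigma$. In particular, $\|\bar y_k-x^*\|\le2\sqrt\kappa B$. Each map $y\mapsto y-\nabla f_i(y)/L$ is nonexpansive, so the spread after the gradient step is at most

$$3\sigma+2\sqrt\kappa B+B\le4\sqrt\kappa B.$$

Consensus reduces it to $\sigma$, which proves the claim.

By Lemma 3.3, after $O(\sqrt\kappa\log(2\kappa/\xi))$ steps we have $\frac1m\sum_i\|x_i-x^*\|^2\le\xi^2B^2$. The mean objective error is then at most $L\xi^2B^2/2$. The total cost is $O(T\sqrt\kappa\log^2(2\kappa/\xi))$ rounds.

We now reduce Cases 2–4 to this setting. In Cases 2 and 4, replace each $M$-Lipschitz term by its Moreau envelope with parameter $\varepsilon/M^2$. The envelope is $(M^2/\varepsilon)$-smooth and lies below the original term by at most $\varepsilon/2$. Its gradient costs one proximal step. In Cases 3 and 4, add $\frac{\varepsilon}{2R^2}\|x\|^2$, as in [1].

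The resulting problem has $\kappa=O(Q^2)$, and an $\varepsilon$-solution of it is a $2\varepsilon$-solution of the original problem. Its parameter $B$ is $O(M/\mu)$ in Case 2, $O(R+\max_i\|\nabla f_i(0)\|/L)$ in Case 3, and $O(R)$ in Case 4. Choosing $\xi$ accordingly and rescaling $\varepsilon$ finishes the proof. ∎

### 4.4. A summary

| Problem | Rounds sufficient | Rounds necessary |
|---|---|---|
| Consensus | $O(T\log(1/\varepsilon))$ | $\Omega(T\log(1/\varepsilon))$ |
| Strongly convex and smooth | $O(T\sqrt\kappa\log(C/\varepsilon))$ | $\Omega(T\sqrt\kappa\log(1/\varepsilon))$ |
| Strongly convex, Lipschitz part | $\tilde O(TM/\sqrt{\mu\varepsilon})$ | $\Omega(TM/\sqrt{\mu\varepsilon})$ |
| Smooth | $\tilde O(T\sqrt{LR^2/\varepsilon})$ | $\Omega(T\sqrt{LR^2/\varepsilon})$ |
| Lipschitz | $\tilde O(TMR/\varepsilon)$ | $\Omega(TMR/\varepsilon)$ |

*Table 2. The last column holds under the assumptions of Theorems 5.3 and 5.4.*

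## 5. The cost of communications

The lower bounds use a path with a weak clique on each side of a cut. The cliques increase the spectral gap, but neither crosses the cut. The cut advances by one position per round and so stays ahead of any information that starts behind it. We move it in two ways, one for each intermediate regime of Table 1.

### 5.1. A path with a moving cut

Fix integers $N,J\ge1$, and let $\ell=(J+2)N$. The nodes form layers $V_1,\dots,V_\ell$ of sizes

$$\pi_i=2^{\lfloor(i-1)/N\rfloor}.$$

Join every node of $V_i$ to every node of $V_{i+1}$ with weight $1/\pi_{i+1}$, and let $P$ be the Laplacian of this graph. All weighted degrees are at most $2$, so $\|P\|\le4$. Let $\bar x_i$ be the mean of $x$ on $V_i$, and let $s_i^2$ be its mean squared deviation there. Then

$$\langle x,Px\rangle=\sum_{i<\ell}\pi_i\big[(\bar x_i-\bar x_{i+1})^2+s_i^2+s_{i+1}^2\big]. \tag{5.1}$$

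In particular, $\sum_i\pi_is_i^2\le2\langle x,Px\rangle$.

Let $\tau$ be an integer with $1\le\tau\le N/2$, and let $w\in\{1,\tau\}$. For a cut position $p\in\{N,\dots,(J+1)N\}$ and a node $u\in V_i$, put

$$a_u=\min\Big\{1,\frac{(p+1-i)_+}{w}\Big\},\qquad b_u=\min\Big\{1,\frac{(i-p)_+}{w}\Big\}.$$

The matrix $C(a)=\operatorname{diag}(a)-aa^\top/(\mathbf 1^\top a)$ is the Laplacian of a weighted clique on the support of $a$. Define

$$W(p)=\frac18P+\frac1{2\tau^2}\big(C(a)+C(b)\big).$$

For $w=1$, a layer passes abruptly from one clique to the other as $p$ increases. For $w=\tau$, it fades out of one clique and then into the other.

**Lemma 5.1.** The spectrum of $W(p)$ on $\mathbf 1^\perp$ lies in $[1/(1400N\tau),1]$. Moreover,

$$\|W(p+1)-W(p)\|\le\begin{cases}22\,\tau^{-2}N^{-1/2},&w=1,\\ 23\,\tau^{-3},&w=\tau.\end{cases}$$

*Proof.* The vectors $a$ and $b$ have disjoint supports and entries in $[0,1]$. Hence $\|C(a)+C(b)\|\le1$ and $\|W(p)\|\le1$.

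Write $\pi=\pi_p$. Layers within distance $N$ of layer $p$ have sizes in $[\pi/2,2\pi]$. The first $p$ layers contain at most $2N\pi$ nodes.

*Spectral gap.* Let $\alpha$ and $\beta$ be the $a$-weighted and $b$-weighted means of $x$. Put

$$\mathcal E=\langle x,Px\rangle+\tau^{-2}\sum_u\big[a_u(x_u-\alpha)^2+b_u(x_u-\beta)^2\big],\qquad z^2=\frac{\tau\mathcal E}{\pi}.$$

Then $\mathcal E\le8\langle x,W(p)x\rangle$.

On the $\tau$ layers $p-2\tau+1,\dots,p-\tau$ we have $a_u=1$, so one of them satisfies $(\bar x_i-\alpha)^2\le2z^2$. Likewise, one of the layers $p+\tau+1,\dots,p+2\tau$ satisfies $(\bar x_i-\beta)^2\le2z^2$. By (5.1) and Cauchy–Schwarz, any two layers in $[p-2\tau+1,p+2\tau]$ satisfy $(\bar x_i-\bar x_j)^2\le8z^2$. Therefore

$$(\alpha-\beta)^2\le32z^2,\qquad(\bar x_i-\beta)^2\le18z^2\quad\text{for }p-\tau<i\le p+\tau.$$

Split $\sum_u(x_u-\beta)^2$ into three parts.

- Layers $i>p+\tau$ have $b_u=1$ and contribute at most $\tau^2\mathcal E$.
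- Layers $p-\tau<i\le p+\tau$ contribute at most $2\mathcal E+4\tau\pi\cdot18z^2=(2+72\tau^2)\mathcal E$.
- Layers $i\le p-\tau$ have $a_u=1$ and contribute at most $2\tau^2\mathcal E+4N\pi\cdot32z^2=(2\tau^2+128N\tau)\mathcal E$.

Since $\tau\le N/2$,

$$\|x-\bar x\mathbf 1\|^2\le\sum_u(x_u-\beta)^2\le167N\tau\,\mathcal E\le1400N\tau\,\langle x,W(p)x\rangle.$$

*Drift.* Let $a'$ correspond to $p+1$. It differs from $a$ by $1/w$ on $w$ layers, so

$$\|a'-a\|^2\le2\pi/w,\qquad|\mathbf 1^\top(a'-a)|\le2\pi.$$

Both $\mathbf 1^\top a$ and $\mathbf 1^\top a'$ are at least $N\pi/4$, because each vector equals $1$ on at least $N/2$ layers of size at least $\pi/2$.

The vector $\hat a=a/\sqrt{\mathbf 1^\top a}$ has norm at most $1$. Using $|1-\sqrt y|\le|1-y|$, we get

$$\|\hat a'-\hat a\|\le\frac{\|a'-a\|}{\sqrt{\mathbf 1^\top a'}}+\frac{|\mathbf 1^\top(a'-a)|}{\mathbf 1^\top a'}\le\sqrt{\frac8{wN}}+\frac8N\le\frac{11}{\sqrt{wN}}.$$

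The same bounds hold for $b$. Now

$$C(a)+C(b)=\operatorname{diag}(a+b)-\hat a\hat a^\top-\hat b\hat b^\top,$$

and the two rank-one terms change by at most $44/\sqrt{wN}$ in total. If $w=1$, then $a+b=\mathbf 1$ and the diagonal term is constant. If $w=\tau$, the diagonal term changes by at most $1/\tau$. Multiplying by $1/(2\tau^2)$ and using $N\ge\tau$ gives both bounds. ∎

**Lemma 5.2.** Let $\chi\ge216$ and $\delta\ge0$. There is an integer $N\ge1$, with $N=\Omega(T)$, for which the following holds. For every $J\ge1$, there are weighted Laplacians $W(p)$, $N\le p\le(J+1)N$, on the layers above such that:

1. the spectrum of $W(p)$ on $\mathbf 1^\perp$ lies in $[1/\chi,1]$;
2. $\|W(p+1)-W(p)\|\le\delta$;
3. every edge of $W(p)$ between the first $p$ layers and the remaining layers joins $V_p$ to $V_{p+1}$.

*Proof.* For $\delta>0$, put

$$\sigma=\min\{\delta^{-1/3},(\chi\delta^2)^{-1/3}\},\qquad\tau=\lceil120\sigma\rceil,\qquad N=\Big\lfloor\frac\chi{1400\tau}\Big\rfloor.$$

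Suppose first that $N\ge2\tau$. Then $N\ge\chi/(2800\tau)$ and $\sigma\le\sqrt\chi$, so $N=\Omega(T)$. Use the matrices of Lemma 5.1, which satisfy properties 1 and 3. If $\sigma=\delta^{-1/3}$, take $w=\tau$, so that the drift is at most $23\tau^{-3}\le\delta$. Otherwise take $w=1$, so that the squared drift is at most

$$\frac{484}{\tau^4N}\le\frac{484\cdot2800}{\tau^3\chi}\le\delta^2.$$

Suppose instead that $N<2\tau$ or $\delta=0$. Then $T=O(\sqrt\chi)$. In this case take $N=\lfloor\sqrt{\chi/216}\rfloor$ and $W(p)=P/8$ for every $p$. Only the spectral gap needs proof. With $y_j=\sqrt{\pi_j}\,|\bar x_j-\bar x_{j+1}|$, we have

$$\sqrt{\pi_i}\,|\bar x_i-\bar x_\ell|\le\sqrt2\sum_{i\le j<\ell}2^{-(j-i)/(2N)}y_j.$$

The convolution kernel has sum at most $5N$. Young's inequality and (5.1) give

$$\|x-\bar x\mathbf 1\|^2\le(2+25N^2)\langle x,Px\rangle\le216N^2\,\langle x,\tfrac18Px\rangle.\qquad∎$$

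### 5.2. Consensus

**Theorem 5.3.** Let $\chi\ge216$, $\delta\ge0$ and $0<\varepsilon\le1/8$. There is a $(\chi,\delta)$-network of weighted Laplacians on which every algorithm that guarantees

$$\mathbb E\|\hat x-\bar x\mathbf 1\|^2\le\varepsilon^2\|x-\bar x\mathbf 1\|^2$$

for all inputs needs $\Omega(T\log(1/\varepsilon))$ rounds. The algorithm may be randomized, send arbitrary messages and know the whole sequence of matrices.

*Proof.* Apply Lemma 5.2 with $J=\lceil2\log_2(1/\varepsilon)\rceil-4$, and set

$$W_t=W(N+\min\{t,JN\}).$$

Give the $N$ nodes of the first $N$ layers a common value $\omega\in\{-1,1\}$. Give all other nodes the value $0$.

By property 3 and induction, after $t\le JN$ rounds the states of the nodes beyond layer $N+t$ do not depend on $\omega$. These nodes include the last $N$ layers, which contain more than half of the $m=N(2^{J+2}-1)$ nodes.

The mean is $\omega N/m$. For one of the two signs, the expected squared error is therefore at least $\frac m2(N/m)^2$. The initial squared error is at most $N$, so the ratio is at least

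$$\frac N{2m}>2^{-J-3}>\varepsilon^2.$$

Thus more than $JN=\Omega(T\log(1/\varepsilon))$ rounds are needed. ∎

### 5.3. Optimization

**Theorem 5.4.** Let $\chi\ge216$ and $\delta\ge0$. There is a periodic $(\chi,\delta)$-network of weighted Laplacians, with at most $\chi$ nodes, on which the following hold in sufficiently high dimension.

1. In Case 1, with $\kappa\ge225$ and $\varepsilon\le1/e$, there is an instance on which every black-box method needs $\Omega(T\sqrt\kappa\log(1/\varepsilon))$ rounds before any node holds a point $x$ with $\|x-x^*\|\le\varepsilon\|x^*\|$.
2. In each of Cases 2–4, with $Q\ge40$, there is an instance on which every black-box method needs $\Omega(TQ)$ rounds to find an $\varepsilon$-solution.

*Proof.* Apply Lemma 5.2 with $J=1$, so that $m=7N\le\chi$. Let $W_t=W(p_t)$, where $p_t$ rises from $N$ to $2N$ and falls back to $N$, by one unit per round, periodically. Call each rise or fall a *phase*. A phase consists of $N$ rounds, together with the local computation that precedes each of them.

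Let $\mathcal A$ be the $N$ nodes of the first $N$ layers, and let $\mathcal B$ be any $N$ nodes beyond layer $2N$.

In the rest of the proof, subscripts on $x$ denote coordinates. *Link* $j\ge1$ is the term $\phi(x_{j-1}-x_j)$, where $x_0$ is a constant and $\phi(s)$ is a positive multiple of $s^2$ or $|s|$. Nodes of $\mathcal A$ hold the sum of the odd links, and nodes of $\mathcal B$ hold the sum of the even links. In Cases 1 and 2, every node also holds $\frac\mu2\|x\|^2$. Each link has weight $1/7$ in $F$.

*Propagation.* Each local function separates into blocks of at most two coordinates. Under the oracles of Definition 2.2, coordinate $j$ can therefore first become nonzero only at a holder of link $j$. For $j\ge2$, that holder must already have a vector whose coordinate $j-1$ is nonzero.

Suppose that an odd coordinate first appears during a rising phase. It appears in $\mathcal A$. By property 3 of Lemma 5.2, it stays within the first $p_t$ layers for the rest of that phase, and so does not reach $\mathcal B$. Hence no further coordinate appears in that phase. The same argument applies to an even coordinate that first appears during a falling phase.

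At most two new coordinates thus appear in each phase. After $t$ rounds, all vectors are supported on the first

$$k(t)=2\big(\lfloor t/N\rfloor+1\big) \tag{5.2}$$

coordinates. In particular, if $k\ge4$ and $k(t)\ge k$, then $t\ge Nk/4$.

*Case 1.* Take $x_0=1$ and $\phi(s)=\frac{L-\mu}4s^2$. We work in $\ell_2$, since truncating at a sufficiently large dimension changes the minimizer arbitrarily little. The minimizer is $x_j^*=\rho^j$, where $\rho\in(0,1)$ solves

$$\frac{(1-\rho)^2}{\rho}=\frac{14}{\kappa-1}.$$

We have $\ln(1/\rho)\le(1-\rho)/\sqrt\rho$. Every $x$ supported on the first $k$ coordinates satisfies $\|x-x^*\|\ge\rho^k\|x^*\|$. The required accuracy therefore forces

$$k(t)\ge\sqrt{(\kappa-1)/14}\,\ln(1/\varepsilon)\ge4,$$

and (5.2) gives the first claim.

*Cases 2–4.* Use $n=\lfloor Q/10\rfloor\ge4$ coordinates and $n$ links, with $x_0=R/\sqrt n$. All links vanish at the constant vector with entries $x_0$, which has norm $R$. Let $x$ be any point with $x_n=0$.

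- In Case 3, take $\phi(s)=Ls^2/4$. Then $F(x)-F^*\ge LR^2/(28n^2)>\varepsilon$.
- In Case 4, take $\phi(s)=M|s|/\sqrt n$. Then $F(x)-F^*\ge MR/(7n)>\varepsilon$.
- In Case 2, take the same $\phi$ as in Case 4 and set $R=M/(7\mu n)$. Then $F(x)\ge\mu R^2$ and $F^*\le\mu R^2/2$. The gap is at least $M^2/(98\mu n^2)>\varepsilon$.

The local functions have the required smoothness or Lipschitz constants, because the links held by one node involve disjoint coordinates. An $\varepsilon$-solution thus requires $k(t)\ge n$, and so $t\ge Nn/4=\Omega(TQ)$. ∎

## 6. Discussion and Conclusions

**Drift and jumps.** Compare a network that makes one change of order $1$ every $H$ rounds with a network that drifts by $1/H$ per round. Their total variations are comparable. In the first, restarts improve on plain gossip by a factor of order $\min\{\sqrt\chi,H\}$ [7]. In the second, the best worst-case improvement is of order

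$$\max\Big\{1,\ \min\big\{\sqrt\chi,\ H^{1/3},\ (H^2/\chi)^{1/3}\big\}\Big\}.$$

At $H=\sqrt\chi$, rare jumps permit full acceleration, while steady drift permits none.

**General families of quadratics.** The question in [1] was also posed for positive semidefinite quadratics with a common kernel. The proof of Theorem 4.1 is unchanged if the span of $\mathbf 1$ is replaced by any common kernel. Theorem 4.2 therefore computes the projection onto that kernel at the same rate. The proof uses only the root-mean-square drift within each window and the spectral bounds for its first matrix.

**Limitations.** The method needs symmetric matrices and known bounds on $\chi$ and $\delta$, and its constants are not optimized. The lower bounds are worst-case over the number of nodes and use dense weighted graphs. They leave open whether faster rates are possible on bounded-degree networks, or when higher differences of $W_t$ are also small.

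Within this model, the fixed-network rate $\sqrt\chi$ is attainable in the worst case exactly when $\delta=O(\chi^{-3/2})$. An unbounded improvement over plain gossip is attainable exactly when $\delta=o(\chi^{-1/2})$.
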